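# The price of locality in the control of nonlinear networks

Claude

*Autonomous unpublished manuscript*

**In localized linear networks, controllers that use only nearby information can approach the global optimum. We determine how much of this remains true for nonlinear dynamics, measured against the exact optimum of the nonconvex problem. We assume a uniformly stabilizable linearization, a positive definite quadratic cost, pairwise nonlinearities with bounded second derivatives, and total coupling $O(1/v(z))$ beyond distance $z$, for a subexponential weight $v$. Suppose that the nonlinearities are Lipschitz and enter through the input channels. Then, on any topology, a locally designed feedback of sufficiently large radius $\tau$ is globally stabilizing, and its relative loss is $O(v(\tau)^{-2}+\delta^{p-2})$ when each node is displaced by at most $\delta$. Here $p>2$ is any finite exponent for which the linearized optimal response is stable in $\ell^p$, and one always exists. The rate $v(\tau)^{-2}$ and the exponent $p-2$ are both optimal among static feedbacks of bounded range and Lipschitz constant. At small amplitudes, the second term and the restriction to input channels disappear if neighborhoods grow slowly, or if the network is undirected, diffusive and fully driven. No constant depends on the number of nodes.**

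Large networks have to be controlled with limited communication. Duan, Nishikawa and Motter [1] showed that when couplings decay with an information distance, so do the optimal linear-quadratic feedback and responses, and they derived near-optimal local controllers from this fact. Their theory concerns linear dynamics, and its constants are not tracked in the network size. They treat nonlinear networks by linearization and simulation, with no guarantee relative to the nonlinear optimum.

The linear theory goes back to refs. [2–4] and has since become quantitative. Shin et al. [5] and Zhou and Matias [7] prove size-independent performance bounds on graphs of subexponential growth. Zhang, Li and Li [6] allow exponentially decaying couplings, at the cost of logarithms of the size.

Less is known for nonlinear dynamics, an extension left open in [5, Remark 3.11]. Sensitivity decay has been proved for local solutions of nonlinear programs near a regular point [8] and for certain network games [11], and it is a hypothesis in ref. [9]. The closest result on global optima that we know of is due to Grüne and Sperl [10]. It covers decoupled dynamics with one displaced node.

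Here we prove near-optimality of local control for coupled nonlinear dynamics with every node displaced, and we identify an obstruction that has no linear counterpart. Where neighborhoods grow exponentially, many small displacements can converge on a few nodes and push them out of the linear regime. Those nodes may then face a discrete choice that has to be coordinated across the network. The fraction of the cost exposed to this effect is at most of order $\delta^{p-2}$, and this exponent cannot be improved. Proofs are in SI Text 1–5.

## Locality in Nonlinear Dynamical Networks

### Definitions

Consider $N$ nodes with states $x_i$ and inputs $u_i$, and the problem

$$\dot x=Cx+g(x)+Bu,\quad x(0)=x_0,\qquad J=\int_0^\infty (x^TQx+u^TRu)\,dt. \tag{1}$$

Let $J^*(x_0)$ be the infimum over all $u\in L^2$, with $J=\infty$ if the solution is not global.

The nodes carry a metric $\rho$, with neighborhoods $\mathcal N_i(r)=\{j:\rho(i,j)\le r\}$. Radii are nonnegative integers. Fix a characteristic function

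$$v(z)=(1+z)^q e^{h(z)},$$

where $q>1$ and $h$ is concave and nondecreasing, with $h(0)=0$ and $h(z)=o(z)$. This includes the choice $h(z)=\alpha z^\beta$, $0<\beta<1$, of ref. [1]. Given $M\ge1$, call a block matrix $X$ *localized* if

$$\sum_{j:\,\rho(i,j)\ge z}\big(\|X_{ij}\|+\|X_{ji}\|\big)\le \frac{M}{v(z)}\qquad\text{for all } i \text{ and } z\ge0. \tag{2}$$

This is a summed version of the entrywise condition in ref. [1]. For bounded degree the two are equivalent up to the constant. We assume the following.

- **(A1)** Node states and inputs have dimension at most $M$. The matrix $B$ is block diagonal with $\|B\|_2\le M$. The matrices $C,Q,R^{-1}$ are localized, and $Q,R^{-1}\succeq I/M$.
- **(A2)** Some $K_0$, not necessarily localized, satisfies $\|K_0\|_2\le M$ and $\|e^{(C+BK_0)t}\|_2\le Me^{-t/M}$.
- **(A3)** $g_i(x)=\sum_j g_{ij}(x_i,x_j)$, where $g_{ij}$ and $Dg_{ij}$ vanish at zero, $Dg_{ij}$ is globally $\Gamma_{ij}$-Lipschitz, and $\Gamma$ is localized.

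The nonlinearity is *matched* if $g_{ij}=B_{ii}\gamma_{ij}$, where $\gamma_{ij}(0)=0$ and $\gamma_{ij}$ is globally $\Gamma_{ij}$-Lipschitz. We then write $g=B\gamma$. The Kuramoto and power-grid models of ref. [1] have this form when every node is a driver.

### The Response Exponent

Let $\|x\|_s$ be the $\ell^s$ norm of the Euclidean lengths $|x_i|$. For matrices, use the induced norms on complex vectors and set $\|X\|_{(s)}=\max\{\|X\|_s,\|X^T\|_s\}$.

Put $G=BR^{-1}B^T$. Let $P$ be the stabilizing solution of $C^TP+PC-PGP+Q=0$, and let $A=C-GP$. We call $p\in(2,\infty]$ a *response exponent* if

$$\|P\|_{(p)}\le M,\qquad \|e^{At}\|_{(p)}\le Me^{-t/M}\quad(t\ge0). \tag{3}$$

Two kinds of networks will be special.

- *Slow growth:* $|\mathcal N_i(r)|\le S(r)$ for a fixed function $S$ with $\log S(r)=o(\log v(r))$.
- *Diffusive:* the nodes are scalar, $B=Q=R=I$, and $-C$ is the Laplacian of an undirected graph with nonnegative weights. No growth condition is imposed.

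**Proposition 1.** *Under (A1) and (A2), Eq. 3 holds for some $p>2$ after enlarging $M$. The exponent and the new constant depend only on $v$ and the original $M$. For networks of slow growth and for diffusive networks one can take $p=\infty$; in the first case the constant also depends on $S$.*

Below, the positive constants $c,\nu,\delta_0,\tau_0$ depend only on $M$, $v$, and, where they occur, $p$ and $S$.

## Localized Optimal Control

### Networks of Arbitrary Topology

A static feedback has *range* $\tau$ if each $u_i$ is a function of the states in $\mathcal N_i(\tau)$. It is *$\tau$-local* if, in addition, that function is determined by the constants above and the model data inside $\mathcal N_i(\tau)$. These data are the distances, the blocks of $C,B,Q,R^{-1}$, and the coupling functions.

**Theorem 1.** *Assume (A1)–(A3), a matched nonlinearity, and a response exponent $p<\infty$. For every $\tau\ge\tau_0$ there is a $\tau$-local feedback, $c$-Lipschitz in the Euclidean norm, such that for every $x_0$ its trajectory satisfies $\|x(t)\|_2\le ce^{-\nu t}\|x_0\|_2$ and its cost satisfies*

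$$J_\tau(x_0)-J^*(x_0)\le c\,v(\tau)^{-2}\|x_0\|_2^2+c\,\|x_0\|_p^p. \tag{4}$$

*In particular, for every $\delta>0$ and $\|x_0\|_\infty\le\delta$,*

$$J_\tau(x_0)\le\big(1+c\,v(\tau)^{-2}+c\,\delta^{p-2}\big)J^*(x_0). \tag{5}$$

By Proposition 1, a suitable $p$ always exists. The theorem does not assume weak coupling, convexity, or uniqueness or regularity of the optimum. Theorem 4 shows that uniqueness can fail within its scope. The matching hypothesis cannot simply be deleted: without it, $J^*$ can be infinite at arbitrarily small $\delta$ (SI Text 5).

### Locality of the Optimal Responses

**Theorem 2.** *Assume (A1)–(A3), and let the network be of slow growth or diffusive. Matching is not required. The following hold on the set $\|x_0\|_\infty\le\delta_0$.*

*(a) There is a unique globally optimal control. If two initial states in this set agree on $\mathcal N_i(r)$, their optimal solutions satisfy*

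$$|x_i(t)-x_i'(t)|+|u_i(t)-u_i'(t)|\le \frac{ce^{-\nu t}}{v(r)}\|x_0-x_0'\|_\infty. \tag{6}$$

*(b) For every $\tau\ge\tau_0$, some $\tau$-local, $c$-Lipschitz feedback achieves $\|x(t)\|_\infty\le ce^{-\nu t}\|x_0\|_\infty$ and*

$$J_\tau(x_0)\le\big(1+c\,v(\tau)^{-2}\big)J^*(x_0). \tag{7}$$

For $g=0$, Eq. 6 gives the decay $\|K_{ij}\|\le c/v(\rho(i,j))$ of the optimal gain found in ref. [1], with $c$ independent of $N$. In general, Theorem 2 allows an initial energy $\|x_0\|_2^2$ as large as $N\delta_0^2$.

### Application to Kuramoto Networks

Take $\dot x_i=\sum_jw_{ij}\sin(x_j-x_i)+u_i$ with symmetric, nonnegative, localized weights, $R=I$, and $Q=\mu I$ with $\mu\ge1$. The substitution $x=\sqrt\mu\,\tilde x$, $u=\mu\tilde u$, $\tilde t=\sqrt\mu\,t$ gives a diffusive network whose constants are bounded independently of $\mu$. Thus Eq. 7 holds for $\|x_0\|_\infty\le\sqrt\mu\,\delta_0$. For $\mu\ge(\pi/\delta_0)^2$, this covers every initial phase vector in $[-\pi,\pi]^N$, on any topology.

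## Limits of Localized Control

### Optimality of the Performance Bound

A two-node example shows that the term $v(\tau)^{-2}$ is necessary (SI Text 5). The next theorem shows that no larger exponent can replace $p-2$.

**Theorem 3.** *Let $2<p<\tilde p<\infty$. There are $M$ and $\delta_1>0$ with the following property. For every $0<\delta\le\delta_1$ and all finite $\tau$ and $\Lambda$, there is a nearest-neighbor network of degree at most nine, satisfying the hypotheses of Theorem 1 with these $M$ and $p$, on which every $\Lambda$-Lipschitz static feedback of range $\tau$ has*

$$J(x_0)\ge\big(1+\delta^{\tilde p-2}\big)J^*(x_0)$$

*for some $x_0$ with $\|x_0\|_\infty=\delta$. The feedback may be designed with full knowledge of the model.*

Hence the loss need not tend to zero uniformly in $N$ as the radius grows, however small the amplitude.

### The Growth Threshold

**Theorem 4.** *Consider a family of finite graphs of uniformly bounded degree, with the hop metric, and let $S(r)$ be the largest size of a ball of radius $r$. The following are equivalent.*

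*(i) $\log S(r)=o(r)$.*

*(ii) For every $M$ there is $\delta_0>0$ such that every nearest-neighbor system on these graphs satisfying (A1)–(A3) has a unique optimal control whenever $\|x_0\|_\infty\le\delta_0$.*

*If (i) fails, then (ii) already fails for matched nonlinearities.*

## Discussion

The two terms in Eq. 5 have different origins. The first accounts for neglected long-range influence and is reduced by communicating farther. The second accounts for the concentration of disturbances, and Theorem 3 shows that no fixed range and gain can remove it in general. The response exponent, which is read from the linearization, bounds its size.

Several restrictions remain. We need $Q$ positive definite and bounded second derivatives, so the epidemic and brain examples of ref. [1] are not covered as formulated there. We bound the data each driver needs, but not the operation count of its design. Theorem 3 does not address controllers that transmit information at unbounded speed.

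## Materials and Methods

### Local Control Design

Let $\sigma$ project each node's vector onto the Euclidean ball of a small radius $\eta\le1$. The controller is built from the clipped Pontryagin system

$$\dot x=Cx-G\lambda+g(\sigma x),\qquad -\dot\lambda=Qx+C^T\lambda+Dg(\sigma x)^T\sigma\lambda,\qquad x(0)=x_0. \tag{8}$$

In SI Text 3 we write its decaying solution $z=(x,\lambda)$ as the fixed point of $z=\mathcal Ux_0+F(z)$. We also construct $r$-local approximations $\mathcal U^{(r)}$ and $F^{(r)}$, with $F^{(0)}=0$. Put $F_r=F^{(r)}-F^{(r-1)}$.

1. For $n=0,\dots,\tau$, form
$$z^{(n)}=\mathcal U^{(n)}x_0+\sum_{r=1}^nF_r\big(z^{(n-r)}\big), \tag{9}$$
and let $\Pi^{(n)}(x_0)$ be its $\lambda$ component at time zero.

2. Let $(R^{-1})_r$ retain the blocks of $R^{-1}$ with $\lceil\rho(i,j)\rceil=r$, and set
$$k_\tau(x)=-\sum_{r=0}^\tau(R^{-1})_rB^T\Pi^{(\tau-r)}(x). \tag{10}$$

3. For Theorem 2, use $u=k_\tau(x)$. For Theorem 1, let $\gamma^{(\tau)}$ retain the terms of $\gamma$ with $\rho(i,j)\le\tau$, and use
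$$u=k_\tau(x)+\gamma^{(\tau)}(\sigma x)-\gamma^{(\tau)}(x). \tag{11}$$

### Sources of the Techniques

Approximation algebras of banded matrices are taken from Gröchenig and Klotz [12], and the volume argument in Lemma 1(c) follows the approach of ref. [13]. Lemma 1(b) adapts Kesten's bound for subexponential convolutions (see ref. [14]). The sign-function formula for $P$ is due to Roberts [15]. The passage from exponent 2 to some $p>2$ parallels Meyers' estimate [16].

The stable-manifold construction and the costate comparison go back to Lukes [17] and Mangasarian [18]. Bravyi et al. [19] combined sign symmetry with expansion to limit shallow quantum circuits, and Theorem 3 uses a related idea.

# Supplementary Materials

## S1. Basic Implications of Locality

Since $h$ is subadditive and $1+\sum_{j\le k} r_j\le k(1+\max_j r_j)$,

$$v(r_1+\dots+r_k)\le k^q\sum_{j=1}^kv(r_j)\prod_{l\ne j}e^{h(r_l)}. \tag{S1}$$

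Taking $k=2$ and using $q>1$ gives

$$\sum_{a=0}^r\frac1{v(a)v(r-a)}\le\frac c{v(r)}. \tag{S2}$$

We also have $v(a+b)\le v(a)v(b)$.

In S1–S4, a matrix or map means a rule that assigns one to *every* network satisfying the hypotheses with the given constants. Its norm or Lipschitz constant is the supremum over that class. A finite norm is therefore a bound uniform in $N$.

Let $\mathcal B_r$ consist of the matrices that vanish on blocks with $\rho(i,j)>r$ and whose $i$th block row and column are determined by the model data in $\mathcal N_i(r)$. Then $\mathcal B_r^T=\mathcal B_r$ and $\mathcal B_r\mathcal B_{r'}\subset\mathcal B_{r+r'}$. Define

$$[X]_p=\max\Big\{\|X\|_{(p)},\ \sup_{r\ge0}v(r)\inf_{W\in\mathcal B_r}\|X-W\|_{(p)}\Big\}.$$

This norm is lower semicontinuous under convergence in $\|\cdot\|_{(p)}$, so the triangle inequality extends to series and integrals. Truncation shows that $[\cdot]_\infty$ is finite for $C,B,Q,R^{-1}$. By the Riesz–Thorin theorem, for $2\le s\le p$,

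$$\|X\|_{(s)}\le\|X\|_2^{1-\zeta}\|X\|_{(p)}^{\zeta}\le\|X\|_{(p)},\qquad \frac1s=\frac{1-\zeta}2+\frac\zeta p. \tag{S3}$$

**Lemma 1.** *Let $2\le p\le\infty$ and $[X]_p<\infty$.*

*(a) $[XY]_p\le c[X]_p[Y]_p$.*

*(b) If $\|X^n\|_{(p)}\to0$, then $[X^n]_p$ decays exponentially.*

*(c) If $p>2$ and $\|X^n\|_2\to0$, then $[X^n]_s$ decays exponentially for some $s\in(2,p]$. If $p=\infty$ and growth is slow, one can take $s=\infty$.*

*Proof.* In (a) and (b) we omit the index $p$.

(a) Choose $X^{(r)}\in\mathcal B_r$ with $\|X-X^{(r)}\|\le2[X]/v(r)$. Put $X^{(-1)}=0$ and $X_r=X^{(r)}-X^{(r-1)}$, so that $\|X_r\|\le c[X]/v(r)$. Choose $Y^{(r)}$ likewise, and apply Eq. S2 to

$$XY-\sum_{a=0}^rX_aY^{(r-a)}=(X-X^{(r)})Y+\sum_{a=0}^rX_a\big(Y-Y^{(r-a)}\big). \tag{S4}$$

(b) By (a), we may replace $X$ by a power and assume $\|X\|\le1/8$. Choose $m$ so large that

$$\|X^{(m)}\|+\sum_{r>m}\|X_r\|e^{h(r)}\le\tfrac12.$$

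Set $Y_0=X^{(m)}$, $Y_r=0$ for $1\le r\le m$, and $Y_r=X_r$ for $r>m$. Let $Z_r=\sum_{a>r}Y_a$. Both $\|Y_r\|$ and $\|Z_r\|$ are $O(1/v(r))$.

Expand $X^n=(\sum_rY_r)^n$, and group terms by the first position at which the sum of the indices exceeds $r$:

$$X^n=\sum_{r_1+\dots+r_n\le r}Y_{r_1}\cdots Y_{r_n}+\sum_{k=1}^n\ \sum_{r_1+\dots+r_k=r}Y_{r_1}\cdots Y_{r_{k-1}}Z_{r_k}X^{n-k}.$$

The first sum lies in $\mathcal B_{r+nm}$. In the second, apply Eq. S1, bounding the distinguished factor by its supremum and summing over the other indices. Its norm is $O(n^{q+2}2^{-n}/v(r))$. At radii below $nm$, approximate $X^n$ by zero. It follows that $[X^n]=O(v(nm)n^{q+2}2^{-n})$, which decays exponentially because $\log v(z)=o(z)$.

(c) We may assume $\|X\|_2\le1/2$. By Eq. S3, $\|X\|_{(s)}<1$ for $s$ close to 2, and (b) applies.

Now let $p=\infty$ with slow growth. By (a), $[X^n]_\infty\le K^n$ for some $K\ge1$. Let $r$ be the least integer with $v(r)\ge(2K)^n$, so that $\log S(r)=o(n)$. Some $W\in\mathcal B_r$ satisfies $\|X^n-W\|_{(\infty)}\le2^{1-n}$, and hence $\|W\|_2\le3\cdot2^{-n}$. Each block row and column of $W$ involves at most $S(r)$ nodes, so

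$$\|W\|_{(\infty)}\le\sqrt{S(r)}\,\|W\|_2\to0.$$

Thus $\|X^n\|_{(\infty)}\to0$, and (b) applies again. ∎

## S2. Locality of the Riccati Solution

Proposition 1 follows from a stronger statement.

**Lemma 2.** *Under (A1) and (A2) there is $s>2$ such that*

$$[P]_s\le c,\qquad [e^{At}]_s\le ce^{-t/c}.$$

*The same bounds then hold with $s=2$. For networks of slow growth and for diffusive networks they hold with $s=\infty$.*

*Proof.* Comparison with the cost of $K_0$ gives $\|P\|_2\le c$, and hence $\|A\|_2\le c$. Moreover, $A^TP+PA\preceq-I/M$. Therefore

$$\|x\|_2^2/M\le-2x^TPAx\le c\,(x^TPx)^{1/2}\|x\|_2,$$

so $P\succeq I/c$. The Lyapunov function $x^TPx$ now gives $\|e^{At}\|_2\le ce^{-t/c}$.

We use Lemma 1(c) three times, starting from exponent $\infty$. Each use may lower the exponent but leaves it above 2. Under slow growth it stays infinite. Call a matrix *approximable* if its bracket norm at the current exponent is finite.

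If $X$ is approximable and $X^TX\succeq I/c$, then for small $\epsilon>0$ its left inverse

$$X^+=\epsilon\sum_{n\ge0}(I-\epsilon X^TX)^nX^T$$

is approximable, by Lemma 1.

The Hamiltonian matrix is approximable and factors as

$$H=\begin{pmatrix}C&-G\\-Q&-C^T\end{pmatrix}=\begin{pmatrix}I&0\\P&I\end{pmatrix}\begin{pmatrix}A&-G\\0&-A^T\end{pmatrix}\begin{pmatrix}I&0\\-P&I\end{pmatrix}.$$

Consequently $\|(H\pm\mathrm i\omega)^{-1}\|_2\le c/(1+\omega)$ for $\omega\ge0$. The matrices $X_\omega=(H^2+\omega^2I)/(1+\omega^2)$ thus have uniformly bounded inverses in $\ell^2$. Including $\omega$ in the supremum that defines the norms shows that these inverses are approximable uniformly in $\omega$. Hence

$$\operatorname{sign}H=\frac2\pi\int_0^\infty HX_\omega^{-1}\frac{d\omega}{1+\omega^2}$$

is approximable.

Write $I+\operatorname{sign}H=(Z_1\ \ Z_2)$ in block columns. The factorization of $H$ gives

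$$Z_1+Z_2P=0,\qquad (-P\ \ I)Z_2=2I.$$

Thus $Z_2^TZ_2\succeq I/c$, and $P=-Z_2^+Z_1$ is approximable. By Lemma 1(a), so is $e^{At}$, uniformly for $0\le t\le1$. Applying Lemma 1(c) to $e^A$ gives the decay in $t$.

For a diffusive network, write $C=-L$. Then $A=-\sqrt{I+L^2}$ and $P=-A-L$. The matrix $W=I-L/M$ is symmetric and stochastic, so $\|W\|_{(\infty)}=1$. We have $A=-\phi(W)$, where

$$\phi(w)=\sqrt{1+M^2(1-w)^2}.$$

For $|w|\le1$ the radicand avoids $(-\infty,0]$. Hence $\phi$ is analytic with $\operatorname{Re}\phi\ge1/c$ on some disk $|w|\le1+2\epsilon$. Lemma 1(b), applied to $W/(1+\epsilon)$, gives $[W^n]_\infty\le c(1+\epsilon)^n$. Cauchy's estimates for the Taylor coefficients of $\phi$ and $e^{-t\phi}$ finish the proof. ∎

## S3. Localization of the Clipped Pontryagin System

For Theorem 1, let $p$ be the response exponent and set $p_0=2$. For Theorem 2, set $p=p_0=\infty$. By Eq. 3 and Lemma 2, we can fix $\nu>0$ with

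$$\|P\|_{(p)}+[P]_{p_0}\le c,\qquad \|e^{At}\|_{(p)}+[e^{At}]_{p_0}\le ce^{-2\nu t}.$$

We work with continuous paths of finite norm $\|z\|_{s,\nu}=\sup_{t\ge0}e^{\nu t}\|z(t)\|_s$. Until $\eta$ is fixed in S4, constants do not depend on it.

The linear system

$$\dot x=Cx-G\lambda+f_1,\qquad-\dot\lambda=Qx+C^T\lambda+f_2,\qquad x(0)=x_0$$

has exactly one solution in this space. Indeed, $y=\lambda-Px$ satisfies $-\dot y=A^Ty+Pf_1+f_2$, so

$$y(t)=\int_t^\infty e^{A^T(t'-t)}(Pf_1+f_2)\,dt',\qquad x(t)=e^{At}x_0+\int_0^te^{A(t-t')}(f_1-Gy)\,dt'.$$

Write this solution as $z=\mathcal Ux_0+\mathcal Tf$. Both operators have norm at most $c$ for $2\le s\le p$.

Call a map *$r$-local* if its output at node $i$ depends only on its input and the model data in $\mathcal N_i(r)$. For a map $F$ vanishing at zero, write $[F]\le K$ if there are $r$-local maps $F^{(r)}$, also vanishing at zero, such that

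$$\operatorname{Lip}F\le K,\qquad \operatorname{Lip}(F-F^{(r)})\le K/v(r)$$

for all $r$ and all $2\le s\le p_0$. We may always take $F^{(0)}=0$.

In the integrals above, replace the exponentials by approximants in $\mathcal B_r$. By continuity, these can be chosen piecewise constant in time. Eq. S4 then gives $[\mathcal U],[\mathcal T]\le c$, with linear approximants.

Let $f(z)=(g(\sigma x),Dg(\sigma x)^T\sigma\lambda)$. Its $i$th component is a sum over $j$ of functions of $(z_i,z_j)$, with Lipschitz constants at most $c\eta(\Gamma_{ij}+\Gamma_{ji})$. The Schur test and Eq. 2 give $\operatorname{Lip}f\le c\eta$ for every $s$, and truncation gives $[f]\le c\eta$.

Eq. S4 remains valid when its right factor is nonlinear. Hence $F=\mathcal Tf$ satisfies $[F]\le c\eta$, and $\operatorname{Lip}F\le c\eta$ for $2\le s\le p$.

**Lemma 3.** *For small $\eta$ and every $x_0$, Eq. 8 has a unique solution $\bar z=(\bar x,\bar\lambda)$ in the path space. Put $\Pi(x_0)=\bar\lambda(0)$ and $k=-R^{-1}B^T\Pi$.*

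*(a) For $2\le s\le p$, the map $x_0\mapsto\bar z$ is $c$-Lipschitz and vanishes at zero, and $\Pi-P$ is $c\eta$-Lipschitz. Also $\bar\lambda(t)=\Pi(\bar x(t))$.*

*(b) For $2\le s\le p_0$, the map $k_\tau$ is $\tau$-local and $c$-Lipschitz, and $\|k_\tau(x)-k(x)\|_s\le c\|x\|_s/v(\tau)$.*

*(c) If $p_0=\infty$, then $\bar x$ and $\bar u=k(\bar x)$ satisfy Eq. 6.*

*Proof.* (a) The map $z\mapsto\mathcal Ux_0+F(z)$ is a contraction in each of the norms. The difference $\Pi(x_0)-Px_0$ is the $\lambda$ component of $F(\bar z)$ at time zero. The last assertion follows from uniqueness, applied to time shifts of $\bar z$.

(b) By induction in Eq. 9, $z^{(n)}$ is an $n$-local function of $x_0$. It is $c$-Lipschitz because $\sum_r\operatorname{Lip}F_r\le c\eta\le1/2$. Furthermore,

$$\bar z=\mathcal U^{(n)}x_0+\sum_{r=1}^nF_r(\bar z)+(\mathcal U-\mathcal U^{(n)})x_0+(F-F^{(n)})(\bar z). \tag{S5}$$

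Subtracting Eq. 9 shows that $e_n=\|\bar z-z^{(n)}\|_{s,\nu}$ satisfies

$$e_n\le\frac{c\|x_0\|_s}{v(n)}+c\eta\sum_{r=1}^n\frac{e_{n-r}}{v(r)}. \tag{S6}$$

For small $\eta$, induction and Eq. S2 give $e_n\le2c\|x_0\|_s/v(n)$. Applying Eqs. S4 and S2 to Eq. 10 proves (b).

(c) Let $d_n$ be the supremum of $e^{\nu t}|\bar z_i(t)-\bar z_i'(t)|$ over all $t$ and all $i$ such that $x_0=x_0'$ on $\mathcal N_i(n)$. Set $d_n=0$ if there is no such node.

For such an $i$ and any $j\in\mathcal N_i(r)$, the initial states agree on $\mathcal N_j(n-r)$. Subtract the two copies of Eq. S5 at node $i$. The first terms cancel, and the $r$-local term contributes at most $(\operatorname{Lip}F_r)\,d_{n-r}$. Thus $d_n$ satisfies Eq. S6 with $\|x_0-x_0'\|_\infty$ in place of $\|x_0\|_s$. This proves the bound for $\bar z$, and Eq. S2 transfers it to $\bar u=-R^{-1}B^T\bar\lambda$. ∎

## S4. Comparison with the Global Optimum

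Let $\bar J$ be the cost integral of $(\bar x,\bar u)$. This pair need not solve Eq. 1, because of the clipping. Define

$$\theta(t)=\sum_{i:\,|\bar z_i(t)|>\eta}|\bar z_i(t)|^2,\qquad\Theta=\int_0^\infty\theta\,dt.$$

**Lemma 4.** *Let $\eta$ be small, and suppose that the nonlinearity is matched or that $\Theta=0$. For any solution $(x,u)$ of Eq. 1 with finite cost, put*

$$\xi=x-\bar x,\qquad w=u-\bar u,\qquad\Delta=\int_0^\infty(\xi^TQ\xi+w^TRw)\,dt.$$

*Then*

$$\tfrac12\Delta-c\Theta\le J-\bar J\le\tfrac32\Delta+c\Theta. \tag{S7}$$

*Proof.* Write $\hat x=\sigma\bar x$ and $\check x=\bar x-\hat x$, and define $\hat\lambda,\check\lambda$ in the same way. Then

$$\|\check x\|_2^2+\|\check\lambda\|_2^2\le\theta,\qquad \eta\|\check x\|_1\le\theta.$$

Eqs. 1 and 8 give

$$\frac d{dt}\bar\lambda^T\xi=-\bar x^TQ\xi-\bar u^TRw+\mathcal R,$$

where

$$\mathcal R=\check\lambda^T\big(g(x)-g(\hat x)\big)+\hat\lambda^T\big(g(x)-g(\hat x)-Dg(\hat x)(x-\hat x)\big)+\hat\lambda^TDg(\hat x)\check x.$$

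The first term vanishes if $\Theta=0$. In the matched case $g$ is globally $c$-Lipschitz, so this term is at most $c\sqrt\theta\,\|x-\hat x\|_2$ in absolute value. By (A3) and $\|\hat\lambda\|_\infty\le\eta$, the second is at most $c\eta\|x-\hat x\|_2^2$. The third is at most $c\eta^2\|\check x\|_1\le c\theta$.

Since $\|x-\hat x\|_2\le\|\xi\|_2+\sqrt\theta$, Young's inequality gives, for small $\eta$,

$$2|\mathcal R|\le\tfrac12\xi^TQ\xi+c\theta.$$

The function $\bar\lambda^T\xi$ vanishes at zero. It and its derivative are integrable, so it also vanishes at infinity. Expanding the cost now gives $J-\bar J=\Delta+2\int_0^\infty\mathcal R\,dt$. ∎

*Proof of Theorem 1.* The feedback in Eq. 11 is $\tau$-local and $c$-Lipschitz. Put $\varphi=g\circ\sigma-G(\Pi-P)$, which is $c\eta$-Lipschitz and vanishes at zero. The reference path and the closed loop satisfy

$$\dot{\bar x}=A\bar x+\varphi(\bar x),\qquad\dot x=Ax+\varphi(x)+e(x), \tag{S8}$$

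where

$$e(x)=B\big[(k_\tau-k)(x)+(\gamma-\gamma^{(\tau)})(x)-(\gamma-\gamma^{(\tau)})(\sigma x)\big].$$

By Lemma 3(b) and Eq. 2, $\|e(x)\|_2\le c\|x\|_2/v(\tau)$. Variation of constants gives, for $s=2$ and on any finite time interval,

$$\|x\|_{s,\nu}\le c\|x_0\|_s+c\big(\eta+v(\tau)^{-1}\big)\|x\|_{s,\nu},$$

$$\|\xi\|_{s,\nu}\le c\eta\|\xi\|_{s,\nu}+c\,v(\tau)^{-1}\|x\|_{s,\nu}.$$

Now fix $\eta$ small and $\tau_0$ large. For $\tau\ge\tau_0$,

$$\|x\|_{s,\nu}\le c\|x_0\|_s,\qquad\|\xi\|_{s,\nu}\le c\|x_0\|_s/v(\tau). \tag{S9}$$

This proves stability. Since $\|x-\sigma x\|_2\le2\|\xi\|_2+\sqrt\theta$, we also have

$$\|w\|_2\le c\big(\|\xi\|_2+\|x\|_2/v(\tau)+\sqrt\theta\big).$$

Therefore

$$\Delta\le c\,v(\tau)^{-2}\|x_0\|_2^2+c\Theta. \tag{S10}$$

The lower bound in Eq. S7 applies to every competitor, so $J^*\ge\bar J-c\Theta$. The upper bound applies to our feedback. Finally, Lemma 3(a) gives

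$$\Theta\le\eta^{2-p}\int_0^\infty\|\bar z(t)\|_p^p\,dt\le c\|x_0\|_p^p.$$

Together these prove Eq. 4.

Along any trajectory, $|\frac d{dt}\|x\|_2^2|\le c(\|x\|_2^2+\|u\|_2^2)$. Integration gives $J^*\ge\|x_0\|_2^2/c$. Since $\|x_0\|_p^p\le\delta^{p-2}\|x_0\|_2^2$, Eq. 5 follows. ∎

*Proof of Theorem 2.* Fix $\eta$ small. By Lemma 3(a), a small $\delta_0$ ensures $\|\bar z(t)\|_\infty\le\eta$ for all $t$. Then $\Theta=0$, and $(\bar x,\bar u)$ solves Eq. 1. Eq. S7 shows that it is the unique global optimum. Lemma 3(c) completes part (a).

For (b), consider first $\dot x=Cx+g(\sigma x)+Bk_\tau(x)$. This is Eq. S8 with $e=B(k_\tau-k)$. Since $p_0=\infty$, Eq. S9 holds for both $s=2$ and $s=\infty$. After decreasing $\delta_0$, we have $\|x(t)\|_\infty\le\eta$, so $x$ is the true closed-loop trajectory.

Eqs. S7 and S10 with $\Theta=0$ give $J_\tau-J^*\le c\,v(\tau)^{-2}\|x_0\|_2^2$. The bound $J^*\ge\|x_0\|_2^2/c$ follows as before, because $\|g(\bar x)\|_2\le c\|\bar x\|_2$ along the optimum. ∎

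## S5. Lower Bounds

### Necessity of the First Term

Place two scalar nodes at distance $\tau+1$, with $\dot x_1=u$ and $\dot x_2=-x_2$. Take $R=Q_{11}=Q_{22}=1$ and $Q_{12}=Q_{21}=\epsilon=1/(2v(\tau+1))$. Then $P_{11}=1$ and $P_{12}=\epsilon/2$, so every finite-cost control satisfies

$$J-J^*=\int_0^\infty(u+x_1+\epsilon x_2/2)^2dt.$$

A controller of range $\tau$ produces the same $u$ and $x_1$ from the two initial states $(0,\pm\delta)$. Its average loss over them is at least $\epsilon^2\delta^2/8$, while $J^*\le\delta^2/2$. One of the two relative losses is therefore at least $\epsilon^2/4\ge v(\tau)^{-2}/c$.

### A Concentrated Pulse

From here on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\infty)$. For functions with $a(0)=0$, let $\|a\|_+^2=\|a\|^2+\|\dot a\|^2$, and let $\|\cdot\|_-$ be the dual norm. Replacing $a$ by $|a|$ preserves $\|a\|_+$.

Let $\mathcal E$ be causal convolution with $e^{-t}$. Put $\pi_r(t)=t^re^{-t}/r!$, so that $\mathcal E\pi_r=\pi_{r+1}$. For $r\ge1$ and $Y>0$, set

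$$y=Y\pi_r,\qquad m=\mathcal E^*y\ge0.$$

Let $\alpha$ be the minimizer of $\|a\|_+^2-2\langle m,a\rangle$. It is nonnegative, because $|\alpha|$ does at least as well. It satisfies $\langle m,\alpha\rangle=\|\alpha\|_+^2=\|m\|_-^2$.

**Lemma 5.** *If $0<\kappa\le1$ and $Y\ge4\kappa^{-3}\sqrt r$, then*

$$\|y\|\ge1,\qquad\|m\|\le\|y\|,\qquad\|m\|_{L^1}\le Y\le\kappa^3\|y\|^2,\qquad\tfrac18\|y\|^2\le\|\alpha\|_+^2\le\|y\|^2.$$

*Proof.* From $\langle\pi_k,\pi_l\rangle=\binom{k+l}k2^{-k-l-1}$ and $\pi_r+\dot\pi_r=\pi_{r-1}$ we obtain

$$\|\pi_r\|^2\ge\frac1{4\sqrt r},\qquad\langle\pi_r,\pi_{r+1}\rangle\ge\tfrac12\|\pi_r\|^2,\qquad\|\pi_r\|_+^2=\|\pi_{r-1}\|^2\le2\|\pi_r\|^2.$$

The first inequality gives $\|y\|^2\ge\kappa^{-3}Y\ge1$. The other two give $\|m\|_-\ge\langle m,y\rangle/\|y\|_+\ge\|y\|/\sqrt8$. The remaining bounds hold because $\mathcal E^*$ is a contraction on $L^1$ and $L^2$, and $\|m\|_-\le\|m\|$. ∎

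We use the even function $\psi(a)=\sqrt{1+a^2}-1$. It satisfies $\psi(0)=\psi'(0)=0$, $|\psi'|\le1$, $|\psi''|\le1$, and $|a|-1\le\psi(a)\le|a|$.

### Proof of Theorem 3

**The network.** There is $\chi\in(0,1]$ such that, for arbitrarily large $n$, some cubic graph on $n$ vertices has at least $\chi|U|$ edges leaving every vertex set $U$ with $|U|\le n/2$ [20]. Integration over level sets gives, for real numbers $f_i$,

$$\sum_{\{i,j\}\text{ edge}}|f_i-f_j|\ge\frac\chi n\sum_{i<j}|f_i-f_j|. \tag{S11}$$

Fix $p<p_1<p_2<\tilde p$, and put

$$\beta=2^{1/p_1-1},\qquad\vartheta=1-2^{1/p_1-1/p}>0,\qquad r=\lceil p_2\log_2(1/\delta)\rceil.$$

Fix $0<\kappa\le\vartheta/2$ with $82\kappa^2\le\chi/16$.

Vertex $i$ has a scalar state with $\dot a_i=u_i$. Each edge $e=\{i,j\}$ has a complete binary tree of depth $r$, whose scalar states obey

$$\dot x=-x+\beta\,(\text{sum of the children's states}).$$

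The equation of the root $b_e$ has the additional term $\kappa(u_e-\psi_e)$, where

$$\psi_e=\psi(a_i+a_j)-\psi(a_i-a_j).$$

Store $b_e$ as an extra coordinate at one endpoint of $e$. All other tree states are separate, undriven nodes. Use the hop metric and $Q=R=I$. Degrees are at most nine, node dimensions are at most four, and the nonlinearity is pairwise and matched. Thus (A1) and (A3) hold uniformly in $n$ and $r$.

In the linearization the $a_i$ decouple, with $P=1$ and $A=-1$. On the trees use coordinatewise $\ell^p$ norms, which are uniformly equivalent to the block norms. The matrix that sums over children has $(p)$-norm $2^{1-1/p}$. Hence $\|e^{Ct}\|_{(p)}\le e^{-\vartheta t}$ on the trees, and (A2) follows.

Since $\|G\|_{(p)}\le\kappa^2$ there, the map

$$P\mapsto\int_0^\infty e^{C^Tt}(I-PGP)e^{Ct}dt$$

is a contraction of the set of symmetric matrices with $\|P\|_{(p)}\le1/\vartheta$. Its fixed point solves the Riccati equation and has $\|GP\|_{(p)}\le\vartheta/4$. Therefore $\|e^{At}\|_{(p)}\le e^{-3\vartheta t/4}$. This proves Eq. 3 with $M$ independent of $n$ and $r$.

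**The initial states.** Given signs $s\in\{\pm1\}^n$, write $s_e=s_is_j$. Start the leaves of tree $e$ at $\delta s_e$ and all other states at zero. Then

$$b_e=s_ey+\kappa\mathcal E(u_e-\psi_e),\qquad Y=\delta2^{r/p_1}\ge\delta^{1-p_2/p_1}.$$

Lemma 5 applies for all small $\delta$. Expanding $\|b_e\|^2+\|u_e\|^2$ gives, for every finite-cost control,

$$J=J_0+\sum_i\|a_i\|_+^2-2\kappa\sum_e\langle m,s_e\psi_e\rangle+\sum_e\Big(\|u_e+\kappa s_em\|^2+\kappa^2\|\mathcal E(u_e-\psi_e)\|^2\Big). \tag{S12}$$

Here $J_0$ depends neither on $s$ nor on the control.

**The global optimum.** Choose $a_i=3\kappa s_i\alpha$ and $u_e=-\kappa s_em$. Then $s_e\psi_e=\psi(6\kappa\alpha)\ge6\kappa\alpha-1$ and $\|u_e-\psi_e\|\le7\kappa\|y\|$. There are $3n/2$ edges, so Lemma 5 gives

$$J^*\le J_0-9n\kappa^2\|\alpha\|_+^2+77n\kappa^4\|y\|^2. \tag{S13}$$

**A bound for every control.** Put $\tilde a_i=s_ia_i$. Since $\psi$ is even,

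$$s_e\psi_e=\psi(\tilde a_i+\tilde a_j)-\psi(\tilde a_i-\tilde a_j)\le|a_i|+|a_j|-|\tilde a_i-\tilde a_j|+1.$$

Dropping the last sum in Eq. S12 yields

$$J\ge J_0+\sum_i\big(\|a_i\|_+^2-6\kappa\langle m,|a_i|\rangle\big)+2\kappa\sum_{e=\{i,j\}}\langle m,|\tilde a_i-\tilde a_j|\rangle-3n\kappa^4\|y\|^2. \tag{S14}$$

Let $m_T=(3-\frac\chi4\mathbf 1_{[0,T]})m$. As $T\to\infty$, it converges to $(3-\chi/4)m$ in $L^2$. We can therefore fix $T$, independently of $n$, with

$$\|m_T\|_-^2\le(9-\chi)\|\alpha\|_+^2.$$

**A local feedback cannot coordinate the signs.** Fix a $\Lambda$-Lipschitz feedback of range $\tau$. We may assume that $\tau\ge1$ and that its cost is finite for every $s$.

Degrees are bounded, so the closed-loop vector field has range $\tau$ and an $\ell^\infty$ Lipschitz constant $\Lambda'$ independent of $n$ and of the feedback. Suppose two of our initial states agree on $\mathcal N_i(k\tau)$. Gronwall's inequality and $k$ iterations of the integral equation give

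$$|x_i(t)-x_i'(t)|\le2\delta e^{\Lambda'T}\frac{(\Lambda'T)^k}{k!}\qquad(t\le T).$$

Choose $k$ so that this is at most 1, and put $\ell=k\tau$. Call two vertices *far* if their distance exceeds $2\ell+2$. Take $n$ so large that each vertex is far from at least $n/2$ others.

Let $i,j$ be far. Reverse the signs of all vertices within distance $\ell+1$ of $i$. This reverses $s_i$ and preserves $s_j$. It changes the initial data only in the trees of edges that leave this ball, so the data on $\mathcal N_i(\ell)$ and $\mathcal N_j(\ell)$ are unchanged. Thus $a_i(t)$ and $a_j(t)$ each change by at most 1 for $t\le T$.

The reversal preserves the uniform distribution of $s$. Since $|a-b|+|a+b|\ge|a|+|b|$, averaging over $s$ gives

$$\mathbb E|\tilde a_i-\tilde a_j|\ge\tfrac12\mathbb E\big(|a_i|+|a_j|\big)-1\qquad(t\le T).$$

Summing over far pairs in Eq. S11,

$$\mathbb E\sum_{e=\{i,j\}}|\tilde a_i-\tilde a_j|\ge\frac\chi4\sum_i\mathbb E|a_i|-n\qquad(t\le T).$$

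Insert this into Eq. S14 and use $m\ge0$:

$$\begin{aligned}\mathbb EJ&\ge J_0+\sum_i\mathbb E\big(\|a_i\|_+^2-2\kappa\langle m_T,|a_i|\rangle\big)-5n\kappa^4\|y\|^2\\&\ge J_0-(9-\chi)n\kappa^2\|\alpha\|_+^2-5n\kappa^4\|y\|^2.\end{aligned}$$

By Eq. S13 and Lemma 5, some choice of $s$ satisfies

$$J-J^*\ge n\kappa^2\|y\|^2\big(\chi/8-82\kappa^2\big)\ge n\kappa^2\chi/16.$$

The zero control shows that

$$J^*\le\frac{\|x_0\|_2^2}{2\vartheta}=\frac{3n2^r\delta^2}{4\vartheta}\le cn\delta^{2-p_2}.$$

The relative loss is therefore at least $\delta^{p_2-2}/c$. For small $\delta$ this exceeds $\delta^{\tilde p-2}$. ∎

### Proof of Theorem 4

For nearest-neighbor systems, changing $v$ only changes $M$. If (i) holds, let $h$ be the least concave majorant of the sequence $\sqrt{r\log S(r)}$. It is nondecreasing and sublinear, vanishes at zero, and gives $\log S(r)=o(\log v(r))$. Theorem 2 then gives (ii).

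Suppose (i) fails. Since $S$ is submultiplicative, $S(r)\ge b_0^r$ for some $b_0>1$ and all $r$. Fix $1<b_1<b_0$. A ball of radius $r$ is a union of $r+1$ spheres, and degrees are bounded. Hence, for arbitrarily large $r$, some sphere of radius $r$ contains at least $b_1^r$ nodes.

Join this sphere to its center by a tree of geodesics. Let $N_j$ count the sphere nodes at or below node $j$, and fix $b_1^{-1/2}<\beta<1$. Give every node the dynamics $\dot x=-x$, and feed each child $j$ into its parent $i$ with weight $\beta\sqrt{N_j/N_i}$. The nonzero rows of the coupling matrix are orthogonal and have length $\beta$, so this linear system is uniformly stable.

At the center, whose state we call $b$, add a coordinate with $\dot a=u_a$, and add $\kappa(u_b-\psi(a))$ to $\dot b$. Take $\kappa=1/10$ and $Q=R=I$. The system is matched and satisfies (A1)–(A3) with $M$ independent of $r$.

Start the sphere at any $\delta>0$ and all other states at zero. The center receives the pulse $y=Y\pi_r$ with $Y\ge\delta(\beta\sqrt{b_1})^r$, so Lemma 5 applies for large $r$. Eq. S12 holds with one term in each sum, $s_e=1$ and $\psi_e=\psi(a)$.

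If $a\equiv0$, then $J\ge J_0$. On the other hand, $a=\kappa\alpha$ and $u_b=-\kappa m$ give

$$J\le J_0-\kappa^2\|y\|^2\big(\tfrac18-6\kappa^2\big)<J_0.$$

Any optimal control therefore has $u_a\ne0$. Reversing the sign of $u_a$ gives a different control with the same cost, so (ii) fails. ∎

### Failure of Theorem 1 without Matching

In the last example, remove $a$ and both inputs, and add $2\psi(b)$ to $\dot b$ instead. Assumptions (A1)–(A3) still hold uniformly. Since $\psi\ge0$, we have $b\ge y$. For large $r$, Lemma 5 gives $\max y\ge\|y\|^2/Y\ge\kappa^{-3}>2$.

The incoming signal is nonnegative, and $2\psi(b)>b$ for $b\ge2$. Once $b$ reaches 2 it never falls below that value. Thus, for every $\delta>0$, some network in this class has $J^*(x_0)=\infty$ with $\|x_0\|_\infty=\delta$.
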